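\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Strong Szeg\H{o} Theorem for Nonlinear Statistical Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical finite element (statFEM) prior for the equation $-\nabla\cdot(q(x,u)\nabla u)=f+\epsilon$ contains the determinant of the finite element Jacobian, which has been regarded as intractable. We determine its logarithm up to an additive error $\mathcal{O}(h|\log h|)$ on arbitrary quasi-uniform triangulations of a convex polygon. It is a sum over elements, plus a term that can be evaluated on a coarse mesh and that vanishes when $q=q(u)$. The expansion contains a logarithmic divergence whose coefficient, $1/(8\pi)$, is the same on all such meshes. For $q=q(u)$ we further obtain (i) a product formula over the vertices in every dimension, (ii) the limit of its remainder in closed form on two regular planar meshes, and (iii) an explicit density, with no state-dependent determinant, within total variation distance $\mathcal{O}(h|\log h|^3)$ of the planar prior. These formulas give Langevin algorithms a potential that needs neither nonlinear solves nor Gaussian approximation.
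\end{abstract}

\section{Introduction}
The statistical finite element method \cite{girolami} turns a partial differential equation (PDE) with random forcing into a prior distribution on finite element coefficients. Glyn-Davies, Duffin, Kazlauskaite, Girolami and Akyildiz \cite{source} combine this prior with the interacting particle Langevin algorithm (IPLA) \cite{ipla} to estimate the state and the parameters of the PDE together.

Our setting is the nonlinear Poisson problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(q(x,u)\nabla u)=f+\epsilon\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \epsilon\sim\mathcal{GP}(0,k).
\end{equation}
Linear elements reduce it to $n$ equations $\mF(u)=\vb+\mathbf{e}$ with $\mathbf{e}\sim\mathcal{N}(0,\mG)$. Where $\mF$ is invertible, the solution has density
\begin{equation}\label{eq:prior}
p(u|\vb)=|\det\mJ(u)|\;\mathcal{N}(\mF(u);\vb,\mG),\qquad \mJ=\partial\mF/\partial u .
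\end{equation}
In \cite[Section~6]{source}, where $q=q(u)$, the gradient of $\log\det\mJ$ is judged intractable and \eqref{eq:prior} is replaced by a Gaussian. We ask what this determinant actually is. Its logarithm varies with $u$ by amounts of order $n$, whereas approximating the density requires an additive error $o(1)$. That precision is needed on meshes with no translation invariance.

\subsection{Nonlinear statFEM}
Nonlinear statFEM models have mainly been handled by linearisation, ensembles or moment matching \cite{duffin,source}. Recent work on residual-based Bayesian inference \cite{cottom,xu} shows that Jacobian volume factors change the posterior and have to be kept; our concern is their behaviour under mesh refinement. The Galerkin method for \eqref{eq:pde} was analysed in \cite{douglas}. Its solution need not be unique \cite{andre,pollock}, so we shall specify the solution whose law we approximate.

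\subsection{Asymptotics of determinants}
Szeg\H{o}'s strong limit theorem gives Toeplitz log-determinants up to $o(1)$. Versions with slowly varying diagonals are surveyed in \cite{bourget}. For finite element matrices with variable coefficients, Beckermann and Serra-Capizzano \cite{beckermann} find the limiting eigenvalue distribution under standard refinement, which can resolve a log-determinant only to $o(n)$. Finer results are known for the flat Laplacian on regular lattices \cite{kenyon00,izyurov}, and for isoradial graphs and their perturbations \cite{kenyon02,david}. The closest variable-coefficient result is that of Sridhar \cite{sridhar}, who expands the log-determinant of finite difference Laplace--Beltrami operators on rectangles of the square lattice up to $\mathcal{O}(1)$. These finer results rely on special structure of the graph. We know of no expansion with error $o(1)$, or even $\mathcal{O}(1)$, on unstructured meshes.

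We study the ratio of $\det\mJ$ to the determinant of the Poisson matrix on the same mesh, which is all that a sampler needs. We borrow the use of commutators with a projection from operator proofs of Szeg\H{o}'s theorem \cite{widom,laptev}, and we use the regularised determinants of \cite{simon}. Our starting identity is the linearised form of the classical Kirchhoff transform.

\subsection{Our contribution}
\begin{itemize}
\item For $q=q(u)$, we show that $\det\mJ$ is a weighted product of the nodal values of $q$, up to a factor controlled by the squared oscillations of $u$ over elements. This holds on shape-regular meshes in every dimension (Theorem~\ref{thm:product}).
\item Our main result gives $\log\det\mJ$ up to $\mathcal{O}(h|\log h|)$ in the plane, for general $q(x,u)$, and identifies a universal logarithmic term (Theorem~\ref{thm:main}). No Kirchhoff transform linearises the PDE in this generality.
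\item We deduce a total variation bound for the resulting approximation of the prior (Theorem~\ref{thm:tv}).
\item We evaluate the constant term of the product formula on two regular meshes, and find that it depends on the shape of the triangles (Theorem~\ref{thm:lattice}).
\end{itemize}
Section~\ref{sec:background} fixes notation and section~\ref{sec:potential} constructs the potential. Sections~\ref{sec:analysis} and~\ref{sec:lattice} state the theorems, which are proved in the appendices, and section~\ref{sec:conclusions} concludes.

\section{Technical Background}\label{sec:background}
\subsection{The discrete problem}
Let $\Omega\subset\bR^d$ be a bounded connected polytope with a conforming shape-regular simplicial mesh. Elements $T$ have diameter $h_T$, and $h=\max h_T$. The index $a$ runs over all vertices $x_a$, and $i,j$ run over the $n$ interior ones. We write $\phi_a$ for the hat functions, $I_h$ for nodal interpolation and $V_h=\mathrm{span}\{\phi_j\}$, and identify a function in $V_h$ with its nodal values. With exact integration,
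\[
\mF(u)_i=\int q(x,u)\nabla u\cdot\nabla\phi_i,\qquad \mA_{ij}=\int\nabla\phi_i\cdot\nabla\phi_j,\qquad \vb_i=\int f\phi_i,\qquad \mathbf{e}_i=\int\epsilon\phi_i .
\]
We always assume the first of the following conditions, and use the second where stated.
\begin{itemize}
\item[(Q)] The function $\ell(x,s)=\log q(x,s)$ is $C^3$ on $\overline\Omega\times\bR$, it satisfies $\ell\ge-\Lambda$, and its derivatives of orders one to three have norm at most $\Lambda$.
\item[(M)] The domain is a convex polygon in $\bR^2$ and the mesh is quasi-uniform.
\end{itemize}
The example $q=1+s^2$ of \cite{source} satisfies (Q). Constants $c,C>0$ depend only on $\Omega$, $\Lambda$ and the mesh regularity constants. We write $\|\cdot\|$ for the $L^2$ or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $s_m$ for singular values.

Let $P$ be the Ritz projection of the Laplacian and $\mathcal{G}$ the Dirichlet Green function. Under (M) we use the following standard estimates, for $z\in H^1_0$ and $2\le p\le\infty$ \cite{grisvard,brenner,rannacher,fromm}:
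\begin{equation}\label{eq:standard}
\|z\|_{H^2}\le C\|\Delta z\|,\quad \|z-Pz\|\le Ch\|\nabla z\|,\quad \|\nabla Pz\|_p\le C\|\nabla z\|_p,\quad |\nabla_y\mathcal{G}(x,y)|\le\frac{C}{|x-y|}.
\end{equation}

\subsection{Quantities that depend only on the mesh}
The discrete Green functions are $g_j=\sum_i(\mA^{-1})_{ij}\phi_i$. If $\chi_1,\dots,\chi_n$ is a basis of $V_h$ with orthonormal gradients, put
\[
\varrho=\sum_m\chi_m^2=\sum_j\phi_jg_j,\qquad \nu=\sum_m|\nabla\chi_m|^2=\sum_j\nabla\phi_j\cdot\nabla g_j ,
\]
and define the vertex weights
\begin{equation}\label{eq:tau}
\tau_a=\sum_j\int\nabla(\phi_a\phi_j)\cdot\nabla g_j=\int\phi_a\nu+\frac12\int\nabla\phi_a\cdot\nabla\varrho .
\end{equation}
They sum to $n$.

Let $\Pi$ be the orthogonal projection of $\mathcal{H}=L^2(\Omega;\bR^d)$ onto $\nabla V_h$. Define $Z\colon\mathcal{H}\to V_h\subset L^2$ by $\nabla Z=\Pi$. Functions act as multiplication operators. Since $(\nabla\phi_j)$ and $(\nabla g_j)$ are dual bases, an operator $Y=Y\Pi$ on $\mathcal{H}$ has
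\begin{equation}\label{eq:trace}
\tr Y=\sum_j\langle Y\nabla\phi_j,\nabla g_j\rangle .
\end{equation}
Let $x^\alpha$ be the coordinates and $e_\alpha$ the unit vectors. For $\sigma\in\mathcal{H}$, $v=Z\sigma$ and $1\le\alpha\le d$, set
\[
W_\alpha\sigma=\nabla\big(x^\alpha v-I_h(x^\alpha v)\big),\qquad W_{d+\alpha}\sigma=v\,e_\alpha .
\]
These operators define a piecewise affine $2d\times2d$ matrix field
\[
\Theta_{\alpha\alpha'}(x)=\sum_j(W_\alpha W_{\alpha'}\nabla\phi_j)(x)\cdot\nabla g_j(x).
\]
By \eqref{eq:trace}, $\int\eta\,\Theta_{\alpha\alpha'}=\tr(\eta W_\alpha W_{\alpha'})$ for bounded $\eta$. All these quantities can be computed once per mesh with $\mathcal{O}(n)$ Poisson solves.

\section{A Local Potential for the Nonlinear Poisson PDE}\label{sec:potential}
For a given $u$, define
\[
\psi(x)=\ell(x,u(x)),\qquad w=e^\psi,\qquad \beta(x)=-(\nabla_x\ell)(x,u(x)),\qquad \zeta=(\nabla\psi,\beta).
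\]
Here $\nabla_x$ acts on the first argument only, so $\beta=0$ when $q=q(s)$. Differentiating $\mF$ gives
\begin{equation}\label{eq:J}
\mJ(u)_{ij}=\int(\nabla+\beta)(w\phi_j)\cdot\nabla\phi_i .
\end{equation}
Dividing column $j$ by $w(x_j)$ replaces $w$ by $1+r_j$, where $r_j=e^{\psi-\psi(x_j)}-1$ is small on the support of $\phi_j$. Define
\[
X\sigma=\beta v+(\nabla+\beta)\sum_jv(x_j)\,r_j\phi_j,\qquad v=Z\sigma .
\]
Then $X=X\Pi$, and $\mA^{-1}\mJ\,\mathrm{diag}(w(x_j))^{-1}$ is the matrix of $\Pi(1+X)$ in the basis $(\nabla\phi_j)$. Hence
\begin{equation}\label{eq:factor}
\det\mJ(u)=\det\mA\cdot\prod_jw(x_j)\cdot\det(1+X).
\end{equation}

We approximate $\log(\det\mJ/\det\mA)$ by the sum of
\begin{align}
S_h(u)&=\sum_j\psi(x_j)+\Big(\sum_{i,j}\frac{(\mA^{-1})_{ij}\,\mJ(u)_{ij}}{w(x_j)}-n\Big)-\frac12\int\zeta^\top\Theta\,\zeta,\label{eq:S}\\
D_h(\beta)&=\log\det(1+\beta Z)-\tr(\beta Z)+\frac12\int(0,\beta)^\top\Theta\,(0,\beta).\label{eq:D}
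\end{align}
The bracket in \eqref{eq:S} equals $\tr X$. The functional $S_h$ is \emph{local}: it is a sum over elements $T$ of functions of $u|_T$. The term $D_h$ vanishes when $\beta=0$. In general it will be replaced by $D_H$, the same expression formed on a coarse mesh of size $H$.

Given a likelihood $p(\vy|u)$ and a prior $p(\vb)$, the corresponding IPLA potential is
\begin{equation}\label{eq:potential}
\tfrac12(\mF(u)-\vb)^\top\mG^{-1}(\mF(u)-\vb)-S_h(u)-D_H(\beta)-\log p(\vy|u)-\log p(\vb).
\end{equation}
The gradient of $S_h$ costs $\mathcal{O}(n)$ element integrals, as does the assembly of $\mF$.

\section{Approximation analysis}\label{sec:analysis}
\subsection{A product formula}
For $q=q(s)$, define the remainder $R_h(u)$ by
\begin{equation}\label{eq:R}
\det\mJ(u)=\det\mA\cdot\prod_aq(u(x_a))^{\tau_a}\cdot e^{R_h(u)} .
\end{equation}

\begin{theorem}\label{thm:product}
Let $q=q(s)$, and let $u$ be continuous and piecewise linear, with arbitrary boundary values. If $d=1$, then $\det\mJ(u)=\det\mA\prod_jq(u(x_j))$. If $d\ge2$ and $h_T|\nabla u|^2\le c$ on every $T$, then $\det\mJ(u)>0$ and
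\[
|R_h(u)|\le C\sum_T(\osc_Tu)^2 .
\]
In particular, $|R_h(u)|\le C\|\nabla u\|^2$ when $d=2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:product}. \end{proof}

\begin{remark}
The elementary case $d=1$ covers the nonlinear experiment in \cite{source}: the missing gradient has entries $2u(x_j)/(1+u(x_j)^2)$. Linearising instead has a cost. Under the true prior, the mean $\vb$-score $\mG^{-1}(\bE\mF(u)-\vb)$ is zero. Under the Taylor approximation $\mathcal{N}(\mathbf{m},\mathbf{C})$, with $\mF(\mathbf{m})=\vb$ and $\mathbf{C}=\mJ(\mathbf{m})^{-1}\mG\mJ(\mathbf{m})^{-\top}$, it equals $\mG^{-1}\mA(\mathbf{m}_j\mathbf{C}_{jj})_j$, because $\mF(u)=\mA(u(x_j)+u(x_j)^3/3)_j$ up to a constant. This is nonzero for $\mathbf{m}\ne0$ and is unchanged when $\mG$ is scaled towards zero. \hfill$\diamond$
\end{remark}

\subsection{The planar expansion}
For $L\ge1$ we use the convex set
\[
\cB_L=\{u\in V_h:\ \|\nabla u\|_\infty\le L,\ |\nabla u|_h\le L^2\},\qquad |\xi|_h=\inf_{\eta\in H^1}\big(\|\nabla\eta\|+h^{-1}\|\xi-\eta\|\big).
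\]
It is a discrete analogue of a ball in $W^{1,\infty}\cap H^2$. Theorem~\ref{thm:tv} shows that it carries nearly all the prior mass.

\begin{theorem}\label{thm:main}
Assume (M), and let $L\ge1$, $hL^2\le c$ and $u\in\cB_L$. Then $\det\mJ(u)>0$ and
\begin{equation}\label{eq:main}
\Big|\log\frac{\det\mJ(u)}{\det\mA}-S_h(u)-D_h(\beta)\Big|\le CL^4h|\log h| .
\end{equation}
For any second quasi-uniform mesh of size $H$, with $h\le H\le c$,
\begin{equation}\label{eq:twogrid}
|D_h(\beta)-D_H(\beta)|\le CLH|\log H| .
\end{equation}
Moreover,
\begin{equation}\label{eq:log}
\log\frac{\det\mJ(u)}{\det\mA}=\sum_a\tau_a\psi(x_a)+\frac12\int\beta\cdot\nabla\varrho+\frac{|\log h|}{8\pi}\int|\beta|^2+\mathcal{O}(L^4).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The two meshes need not be related. The proof of \eqref{eq:twogrid} uses only that $\beta$ is bounded and Lipschitz, so for fixed $\beta$ the value $D_h(\beta)$ has a limit independent of the sequence of meshes.

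\begin{remark}
The theorem also gives the normalising determinant of the linear statFEM prior with a variable diffusivity $e^{\theta(x)}$, $\theta\in C^3(\overline\Omega)$. Here $\mJ$ is the stiffness matrix $\mA_\theta$ and $\beta=-\nabla\theta$. Lemma~\ref{lem:green} gives $\nu\le Ch^{-2}$ and $|\nabla\varrho|=2|\sum_j\phi_j\nabla g_j|\le Ch^{-1}$, so \eqref{eq:tau} and \eqref{eq:log} yield
\[
\log\det\mA_\theta=\log\det\mA+\int\theta\,\nu+\frac{|\log h|}{8\pi}\int|\nabla\theta|^2+\mathcal{O}(1)
\]
on every mesh satisfying (M). \hfill$\diamond$
\end{remark}

\subsection{Accuracy of the approximate prior}
The prior part of \eqref{eq:potential}, restricted to $\cB_L$, corresponds to
\[
\tilde p(u|\vb)=\mathbf{1}_{\cB_L}(u)\,\det\mA\;e^{S_h(u)+D_H(\beta)}\,\mathcal{N}(\mF(u);\vb,\mG).
\]
Let $\pi_h$ be the law of any measurable solution of $\mF(u)=\vb+\mathbf{e}$ that is chosen in $\cB_L$ whenever possible. In the next theorem the constants may also depend on $k$.

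\begin{theorem}\label{thm:tv}
Assume (M), and let $k$ be continuous on $\overline\Omega\times\overline\Omega$, with $\mG$ invertible. Let $L\ge1$, $hL^2\le c$, $h\le H\le c$ and $\|f\|_4\le cL$. Suppose that
\[
\varepsilon:=L^4h|\log h|+LH|\log H|\le1,
\]
where the second term is omitted if $q=q(s)$. Then $\mF$ is injective on $\cB_L$, $\pi_h(\cB_L)\ge1-Ce^{-cL^2}$, and $\pi_h$ has density \eqref{eq:prior} on $\cB_L$. On that set $|\log(\tilde p/p)|\le C\varepsilon$, and
\[
\|\tilde p(u|\vb)\,\md u-\pi_h\|_{\mathrm{TV}}\le C\big(\varepsilon+e^{-cL^2}\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:tv}. \end{proof}

\begin{remark}
Take $L^2$ to be a large multiple of $|\log h|$. For $q=q(s)$ the error is then $\mathcal{O}(h|\log h|^3)$. For general $q$, a prescribed tolerance fixes $L$ and $H$, so the size of the remaining determinant does not grow as $h\to0$. The bound does not involve the conditioning of $\mG$. If the likelihood is bounded, the same bound, multiplied by $\sup_up(\vy|u)$, applies to the marginal likelihood that IPLA maximises, uniformly over $\|f\|_4\le cL$. \hfill$\diamond$
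\end{remark}

\section{Explicit Results on Regular Meshes}\label{sec:lattice}
On a regular mesh the remainder in \eqref{eq:R} converges. Its limit plays the role of Szeg\H{o}'s constant.

\begin{theorem}\label{thm:lattice}
Assume (M) and $q=q(s)$. Fix $L$, and let $u_h\in\cB_L$ converge to $u$ in $H^1$ as $h\to0$. Write $\ell'=\ell'(u)$ and $\ell''=\ell''(u)$. On meshes of equilateral triangles,
\[
R_h(u_h)\to\frac1{12\sqrt3}\int(\ell'^2-\ell'')|\nabla u|^2 .
\]
On square grids with every square cut in the direction $(1,1)$, and with $\partial_+=\partial_1+\partial_2$,
\[
R_h(u_h)\to\frac1{12\pi}\int(\ell'^2-\ell'')\Big(|\nabla u|^2+(\pi-2)(\partial_+u)^2\Big)+\frac{4-\pi}{72\pi}\int\ell'^2(\partial_+u)^2 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lattice}. \end{proof}

For $q=1+s^2$ we have $\ell'^2-\ell''=(6u^2-2)/(1+u^2)^2$. Taking $u$ small shows that the planar bound in Theorem~\ref{thm:product} is attained up to a constant factor. The second limit is anisotropic although the PDE is isotropic.

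\section{Conclusions}\label{sec:conclusions}
In the plane, the log-determinant in the nonlinear statFEM prior is a local functional plus a mesh-independent term, up to an error that vanishes under refinement. This is accurate enough to approximate the prior in total variation. Our results concern the target distribution. We have not proved a mixing rate for Langevin dynamics with the generally nonconvex potential \eqref{eq:potential}, and we report no numerical experiments. In three dimensions we have only Theorem~\ref{thm:product}, whose bound is of order $h^{-1}$; an expansion with error $o(1)$ there remains open.

\begin{thebibliography}{99}\small
\bibitem{ipla} \"O.~D. Akyildiz, F.~R. Crucinio, M.~Girolami, T.~Johnston, S.~Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. \emph{ESAIM Probab. Stat.} 29, 2025.
\bibitem{andre} N.~Andr\'e, M.~Chipot. Uniqueness and nonuniqueness for the approximation of quasilinear elliptic equations. \emph{SIAM J. Numer. Anal.} 33, 1996.
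\bibitem{beckermann} B.~Beckermann, S.~Serra-Capizzano. On the asymptotic spectrum of finite element matrix sequences. \emph{SIAM J. Numer. Anal.} 45, 2007.
\bibitem{bourget} A.~Bourget, A.~Alvarez Loya, T.~McMillen. Spectral asymptotics for Kac--Murdock--Szeg\H{o} matrices. \emph{Japan. J. Math.} 13, 2018.
\bibitem{brenner} S.~C. Brenner, L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, 2008.
\bibitem{cottom} J.~Cottom, E.~Olsson. Constraint residuals, graph posteriors, and determinant-corrected full-space targets in Bayesian inverse problems. arXiv:2606.09594.
\bibitem{david} F.~David, J.~Scott. Perturbing isoradial triangulations. arXiv:2111.13560.
\bibitem{douglas} J.~Douglas, T.~Dupont. A Galerkin method for a nonlinear Dirichlet problem. \emph{Math. Comp.} 29, 1975.
\bibitem{duffin} C.~Duffin, E.~Cripps, T.~Stemler, M.~Girolami. Statistical finite elements for misspecified models. \emph{Proc. Natl. Acad. Sci.} 118, 2021.
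\bibitem{fromm} S.~J. Fromm. Potential space estimates for Green potentials in convex domains. \emph{Proc. Amer. Math. Soc.} 119, 1993.
\bibitem{gt} D.~Gilbarg, N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{girolami} M.~Girolami, E.~Febrianto, G.~Yin, F.~Cirak. The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions. \emph{Comput. Methods Appl. Mech. Engrg.} 375, 2021.
\bibitem{source} A.~Glyn-Davies, C.~Duffin, I.~Kazlauskaite, M.~Girolami, \"O.~D. Akyildiz. Statistical finite elements via interacting particle Langevin dynamics. arXiv:2409.07101.
\bibitem{grisvard} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{izyurov} K.~Izyurov, M.~Khristoforov. Asymptotics of the determinant of discrete Laplacians on triangulated and quadrangulated surfaces. arXiv:2007.08941.
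\bibitem{kenyon00} R.~Kenyon. The asymptotic determinant of the discrete Laplacian. \emph{Acta Math.} 185, 2000.
\bibitem{kenyon02} R.~Kenyon. The Laplacian and Dirac operators on critical planar graphs. \emph{Invent. Math.} 150, 2002.
\bibitem{laptev} A.~Laptev, Yu.~Safarov. Szeg\H{o} type limit theorems. \emph{J. Funct. Anal.} 138, 1996.
\bibitem{lawler} G.~F. Lawler, V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{pollock} S.~Pollock, Y.~Zhu. Uniqueness of discrete solutions of nonmonotone PDEs without a globally fine mesh condition. arXiv:1704.04319.
\bibitem{rannacher} R.~Rannacher, R.~Scott. Some optimal error estimates for piecewise linear finite element approximations. \emph{Math. Comp.} 38, 1982.
\bibitem{schatz} A.~H. Schatz. An observation concerning Ritz--Galerkin methods with indefinite bilinear forms. \emph{Math. Comp.} 28, 1974.
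\bibitem{simon} B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, 2005.
\bibitem{sridhar} A.~Sridhar. Asymptotic determinant of discrete Laplace--Beltrami operators. arXiv:1501.02057.
\bibitem{widom} H.~Widom. Asymptotic behavior of block Toeplitz matrices and determinants. II. \emph{Adv. Math.} 21, 1976.
\bibitem{xu} J.~Xu, Y.~Wu, D.~Zeng, J.~Paisley, Q.~Zhao. The right measure for physics-constrained generation: a co-area correction for posterior-consistent PDE inverse problems. arXiv:2606.04804.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:product}}\label{app:product}
Both lemmas below are reused later. They assume $d\ge2$ and need only shape regularity.

\begin{lemma}\label{lem:green}
Every element $T$ satisfies $\int_T\nu\le d$. On $T$ we have $\varrho\le Ch_T^{2-d}(1+|\log h_T|)$, and $|\nabla g_j|\le Ch_T^{1-d}$ whenever $x_j\in T$.
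\end{lemma}
\begin{proof}
The integral $\int_T\nu$ is the trace of $\mathbf{1}_T\Pi\mathbf{1}_T$, a contraction of rank at most $d$. Next, $\varrho(x)=\sup_{v\in V_h}v(x)^2/\|\nabla v\|^2$ and $\max_T|v|\le Ch_T^{-d/p}\|v\|_p$. For $d\ge3$, the Sobolev inequality gives $\varrho\le Ch_T^{2-d}$, and the gradient bound follows from $\|\nabla g_j\|^2=\varrho(x_j)$. For $d=2$, the bound on $\varrho$ follows from $\|v\|_p\le C\sqrt p\,\|\nabla v\|$ with $p=2+|\log h_T|$.

It remains to prove the gradient bound for $d=2$. We use a De Giorgi truncation, which needs no discrete maximum principle. In the plane, $\osc_{T'}v\le C_1\|\nabla v\|_{L^2(T')}$ for every element $T'$ and $v\in V_h$. Let $x_a$ be another vertex of $T$ and let $v=g_j-g_a$, with $g_a=0$ if $x_a\in\partial\Omega$. Then
\begin{equation}\label{eq:dipole}
\int\nabla v\cdot\nabla z=z(x_j)-z(x_a)\qquad(z\in V_h).
\end{equation}
Taking $z=v$ bounds $\|\nabla v\|$ and $|v(x_j)-v(x_a)|$ by $C$. By symmetry $v(x_j)=g_j(x_j)-g_j(x_a)$, so it suffices to bound $|v(x_j)|$.

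Let $E(t)$ be the Dirichlet energy of $v$ on the elements where $\min v<t$, and let $t_0=\min(v(x_j),v(x_a))$. For $0\le t\le t_0$ take $z=I_h\min(v,t)\in V_h$, for which the right side of \eqref{eq:dipole} is zero. Put $t'=t-C_1\sqrt{E(t)}$. We have $z=v$ on the elements counted in $E(t')$, $\nabla z=0$ on those not counted in $E(t)$, and $|\nabla z|\le C|\nabla v|$ on the rest. Thus $E(t')\le C(E(t)-E(t'))$, so $E(t')\le\vartheta E(t)$ for a constant $\vartheta<1$.

Suppose that $t_*=t_0-C_1\|\nabla v\|/(1-\sqrt\vartheta)$ is positive. The iterates of $t\mapsto t'$ starting from $t_0$ then stay in $[t_*,t_0]$, and so $E(t_*)=0$. Hence $v$ vanishes on every element that has a vertex where $v=0$. Starting from the boundary gives $v\equiv0$, which contradicts $t_0>0$. Therefore $t_0\le C$. The same argument applies to $-v$, and $|v(x_j)|\le C$ follows.
\end{proof}

Put $X_0=\sum_{\alpha=1}^{2d}\zeta_\alpha W_\alpha$ and $\rho_j=r_j-(I_h\psi-\psi(x_j))$.

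\begin{lemma}\label{lem:local}
For $\alpha\le d$ we have $W_\alpha=B_\alpha\Pi$, with a matrix field satisfying $|B_\alpha|\le Ch_T$ on $T$. Suppose that on each $T$ we have $|\nabla\psi|\le L_T$, $|\nabla^2\psi|\le L_T^2$ and $h_TL_T\le1$. Then
\begin{equation}\label{eq:XX0}
|(X-X_0)\sigma|\le Ch_TL_T(L_T+\|\beta\|_\infty)\max_T|Z\sigma|\quad\text{on }T.
\end{equation}
Furthermore,
\begin{equation}\label{eq:trX}
\sum_j\psi(x_j)+\tr X=\sum_a\tau_a\psi(x_a)+\frac12\int\beta\cdot\nabla\varrho+\mathcal{R},\qquad
\mathcal{R}=\sum_j\int\big(\nabla(\rho_j\phi_j)+\beta r_j\phi_j\big)\cdot\nabla g_j,
\end{equation}
and $|\mathcal{R}|\le C\sum_Th_T^2L_T(L_T+\|\beta\|_\infty)$.
\end{lemma}
\begin{proof}
With $v=Z\sigma$, we have $W_\alpha\sigma=ve_\alpha+\sum_av(x_a)(x-x_a)^\alpha\nabla\phi_a$. This vanishes on $T$ when $v|_T$ is constant, which gives the first claim. If $x_j\in T$, Taylor's theorem gives, on $T$,
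\[
r_j=\nabla\psi(x)\cdot(x-x_j)+\mathcal{O}(h_T^2L_T^2),\qquad \nabla r_j=\nabla\psi+\mathcal{O}(h_TL_T^2),\qquad |\rho_j|+h_T|\nabla\rho_j|\le Ch_T^2L_T^2 .
\]
The first two relations imply \eqref{eq:XX0}. Identity \eqref{eq:trX} follows from \eqref{eq:tau}, \eqref{eq:trace}, $\int\nabla\phi_j\cdot\nabla g_j=1$ and $\sum_j\phi_j\nabla g_j=\frac12\nabla\varrho$. The bound on $\mathcal{R}$ follows from the display above and Lemma~\ref{lem:green}.
\end{proof}

We now prove the theorem, in which $\beta=0$. If $d=1$, then $r_j\phi_j$ vanishes at every vertex, so its derivative is orthogonal to piecewise constants. Thus $\Pi X=0$ and $\det(1+X)=1$ in \eqref{eq:factor}.

If $d\ge2$, take $L_T=C|\nabla u|$ on $T$. Lemma~\ref{lem:local} gives, with $v=Z\sigma$,
\[
\|X\sigma\|_{L^2(T)}\le Ch_TL_T\|\nabla v\|_{L^2(T)}+Ch_TL_T^2\|v\|_{L^2(T)} .
\]
By the Poincar\'e inequality, $\|X\|\le1/2$ when $c$ is small. Lemma~\ref{lem:green} gives $\int_T\varrho\le Ch_T$, so summing over $\sigma=\nabla\chi_m$ yields
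\[
\|X\|_{\HS}^2\le C\sum_Th_T^2L_T^2\Big(\int_T\nu+L_T^2\int_T\varrho\Big)\le C\sum_Th_T^2L_T^2 .
\]
Hence $\det(1+X)>0$, and the logarithmic series gives $|\log\det(1+X)-\tr X|\le\|X\|_{\HS}^2$. The result follows from \eqref{eq:factor}, \eqref{eq:trX} and $h_TL_T\le C\osc_Tu$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $\lambda=|\log h|$. By (Q), we have $|\beta|\le\Lambda$, $|\nabla\beta|+|\nabla\psi|\le CL$ and, on each element, $|\nabla^2\psi|\le CL^2$. We use the following inequalities from \cite[Chapters~1 and~3]{simon}:
\[
s_{2m-1}(Y+Y')\le s_m(Y)+s_m(Y'),\quad s_{2m-1}(YY')\le s_m(Y)s_m(Y'),\quad |\tr YY'|\le\sum_ms_m(Y)s_m(Y').
\]

\subsection{Singular values and invertibility}
Define $\Pi_0$ and $Z_0$ as $\Pi$ and $Z$, with $H_0^1$ in place of $V_h$. Then $Z=PZ_0=Z_0\Pi$. The numbers $s_m(Z_0)^{-2}$ are the Dirichlet eigenvalues, and $Z$ has rank $n\le Ch^{-2}$. Weyl's law and \eqref{eq:standard} therefore give
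\begin{equation}\label{eq:Z}
\|Z-Z_0\|\le Ch,\qquad s_m(Z)\le Cm^{-1/2},\qquad \|Z\|_{\HS}^2\le C\lambda,\qquad \sum_ms_m(Z)\le C/h .
\end{equation}
By Lemma~\ref{lem:local} and inverse inequalities, $\|W_\alpha\sigma\|\le C\|Z\sigma\|$ for all $\alpha$, and $\|(X-X_0)\sigma\|\le ChL^2\|Z\sigma\|$. Consequently
\begin{equation}\label{eq:Xbounds}
s_m(X)\le CLm^{-1/2},\qquad \|X-\beta Z_0\|\le ChL^2,\qquad |\tr X^2-\tr X_0^2|\le CL^3h\lambda .
\end{equation}

As in \cite{schatz}, discrete stability will be inherited from the continuous problem.

\begin{lemma}\label{lem:inverse}
Uniformly over measurable fields with $\|\beta\|_\infty\le\Lambda$, we have $\|\nabla v\|\le C\|\Pi_0(\nabla v+\beta v)\|$ for $v\in H^1_0$, and $\|(1+\beta Z_0)^{-1}\|\le C$.
\end{lemma}
\begin{proof}
Suppose that $\|\nabla v_m\|=1$ and $\Pi_0(\nabla v_m+\beta_mv_m)\to0$. Along a subsequence, $\beta_m\to\beta$ weak-$*$, and $v_m\to v$ weakly in $H^1_0$ and strongly in $L^2$. Then $\int(\nabla v+\beta v)\cdot\nabla z=0$ for all $z\in H_0^1$. For bounded $\beta$, the equation $-\Delta z+\beta\cdot\nabla z=v$ has a solution in $H^1_0$ \cite[Theorem~8.3]{gt}, and this choice gives $v=0$. Hence $\nabla v_m\to0$, a contradiction.

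If $\sigma+\beta Z_0\sigma=\xi$, the first claim with $v=Z_0\sigma$ gives $\|Z_0\sigma\|\le C\|\xi\|$, and so $\|\sigma\|\le C\|\xi\|$. The Fredholm alternative completes the proof.
\end{proof}

By Lemma~\ref{lem:inverse}, \eqref{eq:Z} and \eqref{eq:Xbounds}, we have $\|(1+Y)^{-1}\|\le C$ for $Y$ on the segments from $0$ to $\beta Z$ and from $\beta Z$ to $X$. In particular, $\det(1+\beta Z)$ and $\det\mJ$ are positive. Only the bounds on $\beta$, $\nabla\psi$ and $\nabla^2\psi$ have been used so far.

For $Y$ of finite rank, let $\Xi(Y)=\log\det(1+Y)-\tr Y+\frac12\tr Y^2$. Along a path on which $1+Y_t$ is invertible,
\[
\tfrac{\md}{\md t}\Xi(Y_t)=\tr\big((1+Y_t)^{-1}Y_t^2\,\dot Y_t\big).
\]
On the first segment this gives $|\Xi(\beta Z)|\le C\sum_m m^{-3/2}\le C$. On the second, $s_m(Y_t^2)\le CL^2/m$ and $s_m(\dot Y_t)\le CL^2\min(h,m^{-1/2})$. Since
\begin{equation}\label{eq:sum}
\sum_mm^{-1}\min(h,m^{-1/2})\le Ch\lambda,
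\end{equation}
we obtain $|\Xi(X)-\Xi(\beta Z)|\le CL^4h\lambda$. Together with \eqref{eq:Xbounds}, this proves
\begin{equation}\label{eq:reduction}
\log\det(1+X)=\tr X-\tfrac12\tr X_0^2+\Xi(\beta Z)+\mathcal{O}(L^4h\lambda).
\end{equation}

\subsection{Localising the quadratic term}
\begin{lemma}\label{lem:comm}
For bounded scalar $\xi$ and Lipschitz scalar $\eta$,
\[
\|[\Pi,\xi]\|_{\HS}\le C\sqrt\lambda\,|\xi|_h,\qquad s_m([Z,\eta])\le C\|\nabla\eta\|_\infty/m .
\]
\end{lemma}
\begin{proof}
For $v\in V_h$, put $K_\eta v=\eta\nabla v-\nabla I_h(\eta v)$. Subtracting a constant from $\eta$ on $T$ and using inverse inequalities gives the superapproximation estimate
\begin{equation}\label{eq:super}
\|K_\eta v\|_{L^2(T)}+h^{-1}\|\eta v-I_h(\eta v)\|_{L^2(T)}\le C\|\nabla\eta\|_{L^\infty(T)}\|v\|_{L^2(T)} .
\end{equation}
By definition $\eta\Pi=\nabla I_h\eta Z+K_\eta Z$, so $(1-\Pi)\eta\Pi=(1-\Pi)K_\eta Z$.

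By Cl\'ement interpolation, there is a continuous piecewise linear $\eta$ with $\|\nabla\eta\|+h^{-1}\|\xi-\eta\|\le C|\xi|_h$. Lemma~\ref{lem:green} gives $\nu\le Ch^{-2}$ and $\varrho\le C\lambda$. Hence
\[
\|(\xi-\eta)\Pi\|_{\HS}^2=\int(\xi-\eta)^2\nu\le C|\xi|_h^2,\qquad \|K_\eta Z\|_{\HS}^2\le C\int|\nabla\eta|^2\varrho\le C\lambda|\xi|_h^2 .
\]
These bound $(1-\Pi)\xi\Pi$ and its adjoint, and $[\Pi,\xi]=\Pi\xi(1-\Pi)-(1-\Pi)\xi\Pi$.

For the second claim, let $\eta$ be any Lipschitz function. Writing $Z\eta=Z\eta\Pi+Z\Pi\eta(1-\Pi)$ gives
\[
[Z,\eta]=(I_h\eta-\eta)Z+ZK_\eta Z+Z(K_\eta Z)^*(1-\Pi).
\]
By \eqref{eq:Z} and \eqref{eq:super}, the last two terms have singular values at most $C\|\nabla\eta\|_\infty/m$. The first has singular values at most $Ch\|\nabla\eta\|_\infty m^{-1/2}$ and rank at most $Ch^{-2}$, so it obeys the same bound.
\end{proof}

We have $|\zeta|_h\le CL^2$. Indeed, $\beta$ is Lipschitz and $\nabla\psi=-\beta+(\partial_s\ell)\nabla u$. If $\eta$ is nearly optimal for $|\nabla u|_h$, then $\|\eta\|\le CL$, and $-\beta+(\partial_s\ell)\eta$ is a suitable competitor for $|\nabla\psi|_h$.

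Now write $\tr X_0^2=\int\zeta^\top\Theta\zeta+\sum_{\alpha,\alpha'}\cC_{\alpha\alpha'}$. By the definition of $\Theta$ and cyclicity of the trace,
\begin{equation}\label{eq:C}
\cC_{\alpha\alpha'}=\tr\big(\zeta_\alpha[W_\alpha,\zeta_{\alpha'}]W_{\alpha'}\big)=\tr\big(\zeta_\alpha W_\alpha[\zeta_{\alpha'},W_{\alpha'}]\big).
\end{equation}
If $\alpha\le2$, then $[W_\alpha,\zeta_{\alpha'}]=B_\alpha[\Pi,\zeta_{\alpha'}]$, and the first expression gives
\[
|\cC_{\alpha\alpha'}|\le CL\cdot hL^2\sqrt\lambda\cdot\sqrt\lambda=CL^3h\lambda .
\]
If $\alpha'\le2$, the second expression gives the same bound. The remaining terms occur in \eqref{eq:D}, which can be rewritten as
\[
D_h(\beta)=\Xi(\beta Z)-\tfrac12\sum_{\alpha,\alpha'\ge3}\cC_{\alpha\alpha'} .
\]
Substitution in \eqref{eq:reduction} and \eqref{eq:factor} proves \eqref{eq:main}.

For \eqref{eq:twogrid}, let $Z_H$ belong to the second mesh. By \eqref{eq:Z}, $s_m(Z_H-Z)\le C\min(H,m^{-1/2})$. The path argument above gives $|\Xi(\beta Z_H)-\Xi(\beta Z)|\le CH|\log H|$. For $\alpha,\alpha'\ge3$, the quantity \eqref{eq:C} is bilinear in its two copies of $Z$. Replace them by $Z_H$ one at a time, each time using the expression whose commutator contains the copy that is not being changed. By Lemma~\ref{lem:comm} and \eqref{eq:sum}, each replacement changes the value by at most $CLH|\log H|$.

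\subsection{The logarithmic term}
The operator $X_0-\beta Z$ has norm at most $ChL$ and rank at most $Ch^{-2}$. The last bound in \eqref{eq:Z} therefore gives $\tr X_0^2=\tr(\beta Z)^2+\mathcal{O}(L^2)$. In view of \eqref{eq:trX} and \eqref{eq:reduction}, formula \eqref{eq:log} follows once we show
\begin{equation}\label{eq:fourpi}
\tr(\beta Z)^2=-\frac{\lambda}{4\pi}\int|\beta|^2+\mathcal{O}(L).
\end{equation}

Let $M$ be the operator on $L^2(\Omega)$ that extends a function by zero and averages it over discs of radius $h$. Then $\|M\|\le1$, $\|M\|_{\HS}\le C/h$, and $\|Mv-v\|\le h\|\nabla v\|$ for $v\in H^1_0$. Hence
\[
E:=MZ_0-Z=M(Z_0-Z)+(M-1)Z
\]
satisfies $\|E\|\le Ch$ and $\|E\|_{\HS}\le C$. By \eqref{eq:Z}, $\tr(\beta Z)^2=\tr(\beta MZ_0)^2+\mathcal{O}(1)$.

The kernel $\mathsf{k}(x,y)$ of $MZ_0$ is the disc average in $x$ of $\nabla_y\mathcal{G}(x,y)$. Thus $|\mathsf{k}|\le C/\max(|x-y|,h)$ by \eqref{eq:standard}, and
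\[
\tr(\beta MZ_0)^2=\iint\big(\mathsf{k}(x,y)\cdot\beta(y)\big)\big(\mathsf{k}(y,x)\cdot\beta(x)\big)\,\md y\,\md x .
\]
Let $\delta(x)=\mathrm{dist}(x,\partial\Omega)$. The field $\nabla_y\mathcal{G}(x,y)-(x-y)/(2\pi|x-y|^2)$ is harmonic in $x$, so it is bounded by $1/(2\pi\delta(y))$. In the region $h<|x-y|<\delta(x)/2$, the averaging has no effect on either kernel, by the mean value property. There the integrand equals
\[
-\frac{(\beta(x)\cdot(x-y))^2}{4\pi^2|x-y|^4}+\mathcal{O}\Big(\frac{L+1/\delta(x)}{|x-y|}\Big).
\]
Its integral in $y$ over that region is $-\frac1{4\pi}|\beta(x)|^2\log_+(\delta(x)/2h)+\mathcal{O}(L)$. All other $y$ contribute $\mathcal{O}(1+|\log\delta(x)|)$, and $\log_+(\delta/2h)=\lambda+\mathcal{O}(1+|\log\delta|)$. Since $\log\delta$ is integrable, \eqref{eq:fourpi} follows. \qed

\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
\emph{Injectivity.} Let $u_0,u_1\in V_h$ have gradients bounded by $L$, and let $w_t,\beta_t$ correspond to the segment $u_t$ between them. The matrix $\int_0^1\mJ(u_t)\,\md t$ has the form \eqref{eq:J}, with $\bar w=\int_0^1w_t\,\md t$ and $\bar\beta=\bar w^{-1}\int_0^1\beta_tw_t\,\md t$. We have $|\bar\beta|\le\Lambda$, $|\nabla\log\bar w|\le CL$ and, on each element, $|\nabla^2\log\bar w|\le CL^2$. The argument following Lemma~\ref{lem:inverse} shows that this matrix is invertible. So $\mF(u_0)=\mF(u_1)$ implies $u_0=u_1$.

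\emph{An a priori estimate.} Let $u\in V_h$ solve the discrete problem with a forcing $\varphi\in L^4$, and suppose that $\|\nabla u\|_\infty\le L$. We claim that
\begin{equation}\label{eq:apriori}
\|\nabla u\|_\infty\le C_*\|\varphi\|_4,\qquad |\nabla u|_h\le C_*L\|\varphi\|_4 .
\end{equation}
Put $Q(x,s)=\int_0^sq(x,t)\,\md t$, $U=Q(x,u(x))$ and $V=(\nabla_xQ)(x,u(x))$. Then $w\nabla u=\nabla U-V$. By (Q), $V=-\beta'U$ for a field with $|\beta'|\le\Lambda$, and
\[
|\nabla V|\le C(|U|+|\nabla U|),\qquad |\nabla^2U|\le CL(|U|+|\nabla U|)\quad\text{on each element}.
\]
Interpolation estimates, the Poincar\'e inequality and \eqref{eq:standard} give
\begin{equation}\label{eq:U}
\|\nabla(U-PU)\|_p\le ChL\|\nabla U\|_p,\qquad p=2,4,\infty .
\end{equation}
Let $Y\in H^1_0$ solve $-\Delta Y=\varphi-\nabla\cdot V$. The discrete equation states that $PU=PY$. Since $hL$ is small, \eqref{eq:standard} and \eqref{eq:U} give $\|\nabla U\|_p\le C\|\nabla Y\|_p$ and $\|Y-U\|\le Ch\|\nabla Y\|$. Now
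\[
\Pi_0(\nabla Y+\beta'Y)=\nabla(-\Delta)^{-1}\varphi+\Pi_0\big(\beta'(Y-U)\big),
\]
so Lemma~\ref{lem:inverse} yields $\|\nabla Y\|\le C\|\varphi\|$ for small $h$. It follows in turn that $\|Y\|_{H^2}$, $\|\nabla U\|_4$ and $\|\Delta Y\|_4$ are at most $C\|\varphi\|_4$. The Green function bound in \eqref{eq:standard} then gives the same bound for $\|\nabla Y\|_\infty$, and hence for $\|\nabla U\|_\infty$. As $w\ge e^{-\Lambda}$, the first part of \eqref{eq:apriori} follows.

For the second part, take $\eta=(\nabla Y-V)/w$. Since $|\nabla(1/w)|\le CL$, we have $\|\nabla\eta\|\le CL\|\varphi\|_4$. Also
\[
\|\nabla u-\eta\|\le C\|\nabla(U-PU)\|+C\|\nabla(PY-Y)\|\le ChL\|\varphi\|_4 .
\]

\emph{Existence in $\cB_L$.} Let $\|\varphi\|_4\le L/(2C_*)$. Consider the set of $t\in[0,1]$ for which the forcing $t\varphi$ has a discrete solution with $\|\nabla u\|_\infty\le L$. It contains $0$ and is closed. It is open by the inverse function theorem, because \eqref{eq:apriori} improves the bound to $L/2$. So it contains $1$, and the solution lies in $\cB_L$ by \eqref{eq:apriori}.

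\emph{Conclusion.} Since $k$ is continuous, $\epsilon$ is a centred Gaussian element of $L^4$. Fernique's theorem gives $\mathbb{P}(\|f+\epsilon\|_4>L/(2C_*))\le Ce^{-cL^2}$, which proves the bound on $\pi_h(\cB_L)$. Injectivity and the change of variables formula give the density on $\cB_L$. The bound on $\tilde p/p$ follows from \eqref{eq:main} and \eqref{eq:twogrid}. The total variation distance is therefore at most $e^{C\varepsilon}-1+\pi_h(\cB_L^c)$. \qed

\section{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}
By \eqref{eq:main} and \eqref{eq:trX}, $R_h(u_h)=\mathcal{R}-\frac12\int\zeta^\top\Theta\zeta+o(1)$, with $\zeta=(\nabla\psi,0)$. We compute the two limits separately.

In lattice units, let $d_1,d_2,d_3$ be the edge vectors of a triangle, with sum zero. They have unit length on the equilateral mesh, and are $(1,0)$, $(0,1)$, $(-1,-1)$ on the square mesh. Let $\mu$ be twice the area of a triangle, and put $\kappa_r=|d_r|^2/\mu$. For $z\in V_h$ and continuous piecewise smooth $\eta\in H_0^1$, integration by parts on each triangle gives
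\begin{equation}\label{eq:edge}
\int\nabla\eta\cdot\nabla z=\sum_E\kappa_E\,(z_1+z_2-z_3-z_4)\,\bar\eta_E .
\end{equation}
The sum is over interior edges, $\kappa_E=\kappa_r$ if $E$ is parallel to $d_r$, and $\bar\eta_E$ is the mean of $\eta$ over $E$. The values $z_1,z_2$ are taken at the ends of $E$, and $z_3,z_4$ at the two opposite vertices.

\subsection{The trace term}
Apply \eqref{eq:edge} with $\eta=\rho_j\phi_j$ and $z=g_j$. Only edges ending at $x_j$ contribute. Parametrise such an edge by $t\in[0,1]$ from $x_j$, and let $\delta_E$ be the increment of $u_h$ along it. With $\ell',\ell''$ evaluated at $u_h(x_j)$,
\[
\rho_j=\tfrac12\delta_E^2\big(\ell'^2t^2-\ell''t(1-t)\big)+\mathcal{O}(h^3),\qquad \bar\eta_E=\tfrac1{24}(\ell'^2-\ell'')\delta_E^2+\mathcal{O}(h^3).
\]

The stiffness matrix is $1/\sqrt3$ times the triangular lattice Laplacian in the first case, and the five-point Laplacian in the second. Let $\mathfrak{a}$ be its potential kernel, so that $\mathfrak{a}(0)=0$ and $\mA\mathfrak{a}=-\mathbf{1}_{\{0\}}$. Optional stopping gives $g_j(x_a)=\bE\,\mathfrak{a}(x_*-x_a)-\mathfrak{a}(x_j-x_a)$, where $x_*$ is the exit point of the random walk started at $x_j$. Differences of $\mathfrak{a}$ at neighbouring points tend to zero at infinity \cite[Chapter~4]{lawler}. Hence $g_j(x_j)-g_j(x_j\pm d_r)\to\mathfrak{a}_r:=\mathfrak{a}(d_r)$ as the lattice distance from $x_j$ to the boundary grows.

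By symmetry, $\mathfrak{a}_r=\sqrt3/6$ on the equilateral mesh. On the square mesh the classical values are $(\mathfrak{a}_1,\mathfrak{a}_2,\mathfrak{a}_3)=(\frac14,\frac14,\frac1\pi)$. The coefficient of $\bar\eta_E$ in \eqref{eq:edge} therefore tends to
\[
\omega_r=\kappa_r(\mathfrak{a}_1+\mathfrak{a}_2+\mathfrak{a}_3-2\mathfrak{a}_r),\qquad \omega=\big(\tfrac13,\tfrac13,\tfrac13\big)\quad\text{or}\quad\omega=\big(\tfrac1\pi,\tfrac1\pi,1-\tfrac2\pi\big),
\]
respectively. The coefficients are bounded by Lemma~\ref{lem:green}, so vertices within a fixed lattice distance of the boundary contribute $\mathcal{O}(h)$. Every other edge is counted from both ends, and there is one edge of each direction per cell of area $\mu$. Thus
\begin{equation}\label{eq:Rlimit}
\mathcal{R}\to\frac1{12\mu}\int(\ell'^2-\ell'')\sum_r\omega_r(d_r\cdot\nabla u)^2 .
\end{equation}
This is the first integral in each formula of the theorem.

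\subsection{The quadratic term}
For $x\in T$ and $\alpha,\alpha'\le2$, put $\sigma_r=\mathbf{1}_Te_r/|T|$. Then
\[
\Theta_{\alpha\alpha'}(x)=\sum_{r,r'=1}^2B_\alpha(x)_{rr'}\,\langle B_{\alpha'}\Pi\sigma_r,\Pi\sigma_{r'}\rangle .
\]
This expression is bounded and scale invariant. Work in lattice units centred at $T$, and let the boundary recede. Every finitely supported lattice function eventually belongs to $V_h$, so $\Pi$ converges strongly to the projection onto the closure of their gradients. Hence this block of $\Theta$ differs from its periodic infinite-lattice counterpart by a bounded function that tends to zero almost everywhere. Since $\nabla\psi\to\ell'\nabla u$ in $L^2$, we may replace the block by the cell average $\bar\Theta$ of that counterpart.

Fix $p\in\bR^2$. On the infinite lattice, $\Pi(p_1W_1+p_2W_2)$ acts on nodal values as a Fourier multiplier $\hat W/\hat A$, where $\hat A$ is the symbol of $\mA$. The trace per cell of its square is $\mu\,p^\top\bar\Theta p$, and by Plancherel's theorem this is the mean of $(\hat W/\hat A)^2$ over frequencies.

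To find $\hat W$, note that the mean of $(1-I_h)((p\cdot x)v)$ over an edge is $-\frac16$ times the product of the increments of $p\cdot x$ and $v$. Take $v$ with nodal values $e^{\mathrm{i}\xi\cdot x}$, put $\theta_r=\xi\cdot d_r$, and use \eqref{eq:edge} with $z$ the hat function at the origin. The six edges at the origin have coefficient $\kappa_r$, and the six edges surrounding it have coefficient $-\kappa_r$. Summing gives
\[
\hat W=-\frac{\mathrm{i}}3\Big(\sum_r\kappa_r\,p\cdot d_r\Big)(\sin\theta_1+\sin\theta_2+\sin\theta_3).
\]
On the equilateral mesh the first bracket vanishes, so \eqref{eq:Rlimit} is the whole limit.

On the square mesh the first bracket is $-(p_1+p_2)$. Put $a=\sin^2(\theta_1/2)$ and $b=\sin^2(\theta_2/2)$, which are independent arcsine variables under the uniform measure on frequencies. We have $\hat A=4(a+b)$ and $(\sum_r\sin\theta_r)^2=16ab\sin^2(\theta_3/2)$. Averaging over the sign of $\theta_1$ replaces $\sin^2(\theta_3/2)$ by $a+b-2ab$. Hence
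\[
p^\top\bar\Theta p=-\frac{(p_1+p_2)^2}9\Big(\bE\frac{ab}{a+b}-2\,\bE\frac{a^2b^2}{(a+b)^2}\Big).
\]
The identity $\bE[(a+b)^{-1}\,|\,a]=(a^2+a)^{-1/2}$ and its derivative in $a$ give
\[
\bE\frac{ab}{a+b}=\frac12-\frac1\pi\int_0^1\frac{a\,\md a}{\sqrt{1-a^2}},\qquad
\bE\frac{a^2b^2}{(a+b)^2}=\frac38-\frac1\pi\int_0^1\frac{a^2(2a+3)\,\md a}{2(1+a)\sqrt{1-a^2}} .
\]
Both integrals equal $1$. Therefore $-\frac12p^\top\bar\Theta p=\frac1{18}\big(\frac1\pi-\frac14\big)(p_1+p_2)^2$. Taking $p=\ell'\nabla u$ and integrating gives the last term of the theorem. \qed

\end{document}
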